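\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\List}{\textsc{List}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lev}{lev}

\title{List Complexity of Euclidean Rounding:\\ Optimal Consistent Hashing in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{consistent hash} divides $\R^d$ into buckets of Euclidean diameter at most $1$ so that every set of diameter $1/\Gamma$ meets at most $\Lambda$ buckets. The best possible trade-off is $\Lambda=\poly(d)\cdot e^{\Theta(d/\Gamma)}$, but the known construction attaining it takes exponential time to evaluate. Polynomial-time constructions reach only $\Lambda=\poly(d)\cdot e^{O(d/\Gamma^{2/3})}$. We close this gap. We design a hash that is evaluated in time $\poly(d)$ and has $\Lambda=O(d\log d)\cdot e^{8d/\Gamma}$ for all sets and all $\Gamma\geq 1$ simultaneously. It is specified by a seed of $\poly(d)$ bits, and all but an exponentially small fraction of the seeds work. The construction thins a fine grid, recursively, by random hash conditions.
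\end{abstract}

\section{Introduction}

Many algorithms need nearby vectors to receive the same name. Two runs of a learning algorithm obtain slightly different estimates and should report the same model. A streaming algorithm sees the points of a cluster at different times and should count them together. The machines of a parallel computer hold different points and should send close ones to the same place. In each case the name must be computed from the vector alone, by a rounding function that is fixed in advance.

Perfect agreement is impossible, since every rounding function has boundaries. We can ask instead that all the points of a small ball be rounded into a short \emph{list}. On the line, rounding to the nearest integer gives lists of size two. Doing this in each of $d$ coordinates gives lists of size $2^d$. Dixon, Pavan, Vander Woude, and Vinodchandran~\cite{DPVV23} base their replicable learning algorithms on two much better methods. The first rounds to the centers of a staggered tiling by cubes and has lists of size $d+1$, which is optimal by the Sperner/KKM lemma. The second starts from a fine grid and keeps only one residue class of it, selected by a short \emph{certificate}. For most certificates a given small ball is rounded to a single point, so a small supply of certificates gives a short list. Both methods are efficient. If the rounding error is $1$, both handle balls of radius about $1/d$ in the $\ell_\infty$ norm.

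Geometric applications usually need the Euclidean norm. There a cube loses a factor of $\sqrt d$, and these methods handle only radius about $d^{-3/2}$. Czumaj, Filtser, Jiang, Krauthgamer, Vesel\'y, and Yang~\cite{CFJKVY}, who call such functions \emph{consistent hashes}, showed that radius about $1/d$ is still achievable by covering space with randomly placed balls. However, finding a ball that contains a given point takes time exponential in $d$. To our knowledge, it has remained open whether the optimal parameters can be had in polynomial time. We show that they can.

\subsection{Our Results}

\paragraph{List rounding.} We construct a function $f:\R^d\to\R^d$, computable in time $\poly(d)$, that moves every point by Euclidean distance at most $1$ and takes at most
\[
O(d\log d)\cdot e^{4rd}
\]
values on every Euclidean ball of radius $r\leq 2$ (Theorem~\ref{thm:list}). A list containing these values can be produced in time polynomial in this bound. Any such function, efficient or not, takes at least $\max\{d+1,(1+r)^d\}$ values on some ball. Thus the logarithm of our list size is optimal up to a constant factor at every radius.

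\paragraph{Consistent hashing.} It follows that there is a polynomial-time consistent hash with $\Lambda=O(d\log d)\cdot e^{8d/\Gamma}$ (Theorem~\ref{thm:hash}). These are the parameters of the exponential-time construction of~\cite{CFJKVY}. For $\Lambda=\poly(d)$, the gap $\Gamma$ attainable in polynomial time improves from $\tilde\Theta(d^{3/2})$ to the optimal $\Theta(d/\log d)$.

\paragraph{Rounding with a certificate.} A variant of $f$ also outputs a certificate of $\log d+\log\log d+O(1)$ bits. Anyone who holds the certificate and a point within distance $1/(4d)$ of the input recovers the same rounded value in polynomial time (Theorem~\ref{thm:cert}). At least $\log(d+1)$ bits are necessary.

\medskip
Our functions depend on a seed of $\poly(d)$ bits that is drawn once. With probability at least $1-2^{-d}$, the guarantees hold for all inputs, including inputs chosen with knowledge of the seed. We do not know how to find a good seed in deterministic polynomial time. The degree of the polynomial in the running time is large, and we have not tried to reduce it.

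\paragraph{The method.} We thin a fine grid by random residue conditions, which resembles the certificate rounding of~\cite{DPVV23}, but we do so at every node of a binary tree on the coordinates. The surviving points near an input are found by merging short lists up the tree. This requires a notion of ``near'' whose unit ball fills a $1/\poly(d)$ fraction of the product of the unit balls of its two halves. The cube has this property and the Euclidean ball does not. On the other hand, short lists require a small surface area, which the Euclidean ball has and the cube does not. We show that an iterated sum of squares defines a body with both properties. We then bound its coordinate sections, which turns an average-case bound on the list size into one that holds for every ball.

\section{Prior and Related Work}

Partitions in which small balls meet few members were introduced as \emph{sparse partitions} by Jia, Lin, Noubir, Rajaraman, and Sundaram~\cite{JLNRS05} and studied further by Filtser~\cite{Fil20}, who proved a lower bound of $e^{\Omega(d/\Gamma)}$ in Euclidean space. The closest work to ours is~\cite{CFJKVY}, which needs a data-oblivious partition for streaming facility location. It gives a construction with $\Lambda=O(d\log d)\cdot e^{8d/\Gamma}$ that uses polynomial space and exponential time, and a polynomial-time construction with $\Lambda=d+1$ and $\Gamma=O(d^{3/2})$. Consistent hashing has since been used for parallel clustering~\cite{CGJKV24}, for fast $k$-center algorithms~\cite{FJLNPYZ25}, and for dynamic $k$-means~\cite{BCFJJL25}. Evaluation time matters in the last two works, and they use randomly shifted grids with $\Lambda=\poly(d)\cdot e^{O(d/\Gamma^{2/3})}$. In~\cite{FJLNPYZ25} this bound holds in expectation for each fixed set.

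The same objects are called \emph{secluded partitions} in the literature on pseudodeterminism and replicability. The tiling used in~\cite{DPVV23} is from~\cite{VDPRV22}, and related shifting and rounding schemes appear in~\cite{SZ99,HK18}. The work of~\cite{VDPRV23} proves a lower bound for every norm, which we use to show optimality. Rounding with a short piece of side information was studied by Dunkelman et al.~\cite{DGKKRST21}. A different requirement is that a \emph{fixed pair} of nearby points be separated with small probability. It leads to tilings of small surface area~\cite{KORW08,HIKLY24}, but it does not by itself bound the number of members that meet a ball.

Several of our tools have earlier sources. Covering space by random translates of a convex body with multiplicity $O(d\log d)$ goes back to Erd\H{o}s and Rogers~\cite{ER62}. Merging lists along a tree while filtering them by residue conditions is the method of Schroeppel and Shamir~\cite{SS81} and Wagner~\cite{Wag02}. Naor~\cite{Nao24} partitions normed spaces using an auxiliary body of small surface area, and analyzes $\ell_p$-sums through their cone measures. The proof of Lemma~\ref{lem:growth} is a computation of that kind. Bounding the upper tail of a count by its conditional expectations is a standard technique; see~\cite{JR02}.

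\section{Primary Lemmas}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $B$ is the closed Euclidean unit ball of the dimension at hand, and $B_r(x)=x+rB$. We write $\log$ for the logarithm to base $2$. The volume of a subset of a coordinate subspace is taken in that subspace, and a point has zero-dimensional volume $1$.

In this section the dimension is $n=2^h$ with $h\geq 2$. Arrange the coordinates as the leaves of a complete binary tree. A \emph{block} is the set of coordinates below a node. A block $v$ of size $2^j$ has \emph{level} $\lev(v)=j$, and $z_v$ denotes the restriction of a vector $z$ to $v$. There are fewer than $2n$ blocks.

\subsection{A Substitute for the Euclidean Ball}

Let $b=2^\kappa$ be the power of two with $h\leq b<2h$. For $1\leq j\leq h$ put
\[
p_j=\max\{2,\,2^j/b\},\qquad w_j=2^j/p_j=\min\{2^{j-1},\,b\}.
\]
Thus $p_j=2$ for $j\leq\kappa+1$, and from then on $p_j$ doubles at each level.

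\begin{definition}
Define norms $N_j$ on $\R^{2^j}$ by $N_0(z)=|z|$ and
\[
N_j(z',z'')=\bigl(N_{j-1}(z')^{p_j}+N_{j-1}(z'')^{p_j}\bigr)^{1/p_j}.
\]
Let $K_j$ be the unit ball of $N_j$ and let $V_j=\vol(K_j)$. Let $\rho_j=\prod_{i=1}^j 2^{1/2-1/p_i}$ and $\rho=\rho_h$. For $a\geq 0$ let
\[
A_{j,a}=K_j+\frac{a\rho}{n}\,B .
\]
\end{definition}

\begin{observation}\label{obs:basic}
The following hold.
\begin{enumerate}
\item $\norm{z}_\infty\leq N_j(z)\leq\norm{z}\leq\rho_jN_j(z)$. Also $1\leq\rho\leq\sqrt n$ and $\rho/\rho_j\leq n/2^j$.
\item Setting some coordinates of a point of $A_{j,a}$ to zero gives a point of $A_{j,a}$. For $j\geq1$ we have $A_{j,a}\subseteq A_{j-1,a}\times A_{j-1,a}$.
\item For $j\geq 1$ we have $n^{-2}V_{j-1}^2\leq V_j\leq V_{j-1}^2$.
\end{enumerate}
\end{observation}

\begin{proof}
For $p\geq2$ and $u\in\R^2$ we have $\norm{u}_\infty\leq\norm{u}_p\leq\norm{u}\leq 2^{1/2-1/p}\norm{u}_p$. This gives the norm inequalities by induction. The bounds on $\rho$ hold because each factor in its definition lies in $[1,\sqrt2]$. Part (2) holds because $N_j$ and $\norm{\cdot}$ are nondecreasing in the absolute value of each coordinate. For part (3), $K_j$ lies between $2^{-1/p_j}(K_{j-1}\times K_{j-1})$ and $K_{j-1}\times K_{j-1}$. The ratio of these two volumes is $2^{-w_j}\geq 2^{-b}\geq n^{-2}$.
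\end{proof}

The next lemma says that the volume of $K_h$ grows under thickening at nearly the same rate as the volume of the Euclidean ball $\rho B$ that contains it.

\begin{lemma}\label{lem:growth}
For $0\leq j\leq h$ and $a\geq0$, we have $\vol(A_{j,a})\leq e^{\sqrt e\,a}\,V_j$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform in $K_j$ and let $G_j=\E\norm{\nabla N_j(Z)}^2$. The gradient exists almost everywhere and depends only on the direction of $Z$. We first show that
\begin{equation}\label{eq:gradient}
\rho_j^2G_j\leq e .
\end{equation}
For $j\leq\kappa+1$ the norm $N_j$ is Euclidean, so $\rho_j=G_j=1$. Let $j>\kappa+1$ and $p=p_j$, so that $2^j/p=b$.

Write $Z=(S'\Theta',S''\Theta'')$, where $S',S''\geq 0$ and $N_{j-1}(\Theta')=N_{j-1}(\Theta'')=1$. Membership in $K_j$ depends only on $(S',S'')$. By polar integration in each half, $\Theta'$, $\Theta''$, and $(S',S'')$ are independent, and each of $\Theta',\Theta''$ is distributed as the direction of a uniform point of $K_{j-1}$. The pair $(S',S'')$ has density proportional to $(s's'')^{2^{j-1}-1}$ on $\{(s')^p+(s'')^p\leq1\}$. Hence $((S')^p,(S'')^p)$ has density proportional to $(u'u'')^{b/2-1}$ on $\{u'+u''\leq 1\}$. Therefore
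\[
\beta=\frac{(S')^p}{(S')^p+(S'')^p}
\]
has the $\mathrm{Beta}(b/2,b/2)$ distribution, and $\E\beta^2=\frac14\bigl(1+\frac1{b+1}\bigr)$. By the chain rule,
\[
\norm{\nabla N_j(Z)}^2=\beta^{2-2/p}\norm{\nabla N_{j-1}(\Theta')}^2+(1-\beta)^{2-2/p}\norm{\nabla N_{j-1}(\Theta'')}^2 .
\]
Taking expectations and using Jensen's inequality,
\[
G_j=2\,\E\bigl[\beta^{2-2/p}\bigr]G_{j-1}\leq 2\,(\E\beta^2)^{1-1/p}G_{j-1}\leq 2^{-1+2/p}\Bigl(1+\frac1{b+1}\Bigr)G_{j-1}.
\]
Since $\rho_j^2=2^{1-2/p}\rho_{j-1}^2$, the quantity $\rho_j^2G_j$ grows by a factor of at most $1+\frac1{b+1}$ per level. There are at most $h\leq b$ levels, which proves~\eqref{eq:gradient}.

Let $m=2^j$ and let $\Sigma$ be the surface area of $K_j$. The coarea formula gives $\int_{K_j}\norm{\nabla N_j}=\int_0^1 s^{m-1}\Sigma\,ds=\Sigma/m$. So $\Sigma/(mV_j)\leq\sqrt{G_j}\leq\sqrt e/\rho_j$. By the Brunn--Minkowski inequality, the function $s\mapsto(\vol(K_j+sB)/V_j)^{1/m}$ is concave. At $s=0$ it has value $1$ and right derivative $\Sigma/(mV_j)$. Thus
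\[
\vol(K_j+sB)\leq V_j\,(1+\sqrt e\,s/\rho_j)^m\leq V_j\exp(\sqrt e\,sm/\rho_j).
\]
Take $s=a\rho/n$ and use $\rho/\rho_j\leq n/m$.
\end{proof}

\subsection{Coordinate Sections}

We next show that fixing the coordinates of a block of level $i$ divides the volume of $A_{j,a}$ by at least $V_i/\poly(n)$. It is important that the polynomial loss is paid only once. Paying it at every ancestor of the block would lead to a quasi-polynomial algorithm.

\begin{lemma}\label{lem:insert}
Let $0\leq i<J\leq h$ and let $v$ be a block of level $i$ in $\R^{2^J}$. There is a diagonal matrix $D$ with diagonal entries in $(0,1]$ and $\det D\geq n^{-5}$ that has the following property. If $z\in K_J$ vanishes on $v$, and $z'$ vanishes outside $v$ and has $z'_v\in K_i$, then $D(z+z')\in K_J$.
\end{lemma}

\begin{proof}
Let $v=v_i\subset v_{i+1}\subset\cdots\subset v_J$ be the blocks that contain $v$. For $i<j\leq J$ put $\eta_j=p_{i+1}/(2p_j)\leq\frac12$. The matrix $D$ multiplies the coordinates in $v$ by $4^{-1/p_{i+1}}$ and those in $v_j\setminus v_{j-1}$ by $(1-\eta_j)^{1/p_j}$.

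Let $\alpha_j$ and $\gamma_j$ be the $N_j$-norms of the restrictions to $v_j$ of $z$ and of $D(z+z')$, respectively. We claim that for $i<j\leq J$,
\begin{equation}\label{eq:insert}
\gamma_j^{p_j}\leq(1-\eta_j)\,\alpha_j^{p_j}+\eta_j/2 .
\end{equation}
For $j=i+1$, the block $v$ contributes at most $1/4=\eta_{i+1}/2$ to the left side, and its sibling contributes $(1-\eta_{i+1})\alpha_{i+1}^{p_{i+1}}$. Assume~\eqref{eq:insert} for some $j<J$. Then
\begin{equation}\label{eq:insert2}
\gamma_j^{p_{j+1}}\leq(1-\eta_{j+1})\,\alpha_j^{p_{j+1}}+\eta_{j+1}/2 .
\end{equation}
Indeed, if $p_{j+1}=p_j$ this is~\eqref{eq:insert}. Otherwise $p_{j+1}=2p_j$ and $\eta_{j+1}=\eta_j/2$. The right side of~\eqref{eq:insert} is a convex combination of $\alpha_j^{p_j}$ and $\frac12$, so its square is at most $(1-\eta_j)\alpha_j^{2p_j}+\eta_j/4$. This gives~\eqref{eq:insert2}. Adding $(1-\eta_{j+1})N_j(z_{v_{j+1}\setminus v_j})^{p_{j+1}}$ to both sides of~\eqref{eq:insert2} proves~\eqref{eq:insert} for $j+1$. Since $\alpha_J\leq1$, we conclude that $\gamma_J\leq 1$.

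It remains to bound the determinant. Since $1-\eta\geq4^{-\eta}$ for $0\leq\eta\leq\frac12$,
\[
\det D=2^{-w_{i+1}}\prod_{j=i+1}^J(1-\eta_j)^{w_j/2}\geq 2^{-b-\sum_j\eta_jw_j}.
\]
The terms with $j\leq\kappa$ have $w_j=2^{j-1}$ and contribute at most $b/2$ to the sum. The terms with $j\geq\kappa+1$ have $w_j=b$, and $\eta_j$ halves from each of them to the next, so they contribute at most $b$. Hence $\det D\geq2^{-5b/2}\geq n^{-5}$.
\end{proof}

\begin{lemma}\label{lem:section}
Let $A=A_{J,a}$, and let $I$ be a family of pairwise disjoint blocks in $\R^{2^J}$, each of level less than $J$. Let $A^I=\{z\in A: z_v=0\text{ for all }v\in I\}$. Then
\[
\vol(A^I)\prod_{v\in I}V_{\lev(v)}\leq n^{5|I|}\vol(A).
\]
\end{lemma}

\begin{proof}
Fix $v\in I$, let $i=\lev(v)$, and let $D$ be given by Lemma~\ref{lem:insert}. A point of $A^I$ can be written as $z+\xi$ with $z\in K_J$ and $\norm{\xi}\leq a\rho/n$. By setting coordinates to zero, we may assume that both $z$ and $\xi$ vanish on all blocks of $I$. Let $z'$ vanish outside $v$, with $z'_v\in K_i$. Then $D(z+z')\in K_J$ and $\norm{D\xi}\leq\norm{\xi}$, so $D(z+\xi+z')\in A^{I\setminus\{v\}}$.

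Thus $D$ maps $A^I\times K_i$ into $A^{I\setminus\{v\}}$. The entries of $D$ are at most $1$, so its restriction to any coordinate subspace has determinant at least $n^{-5}$. Therefore $\vol(A^I)\,V_i\leq n^5\vol(A^{I\setminus\{v\}})$. The lemma follows by induction on $|I|$.
\end{proof}

\subsection{Random Codebooks}

We use the parameters
\[
t=20nh,\qquad T=2^{15}t,\qquad M=n^{14},\qquad R=M/2,\qquad Q=n^{16}.
\]
Note that $t\leq 10n^2$. We scale all bodies by $R$ and use the integer grid, which is then fine enough for counts to approximate volumes.

\begin{observation}\label{obs:grid}
Let $m\leq n$, and let $A\subseteq\R^m$ be a compact convex set that contains $B$. Then $\frac34\vol(RA)\leq|\Z^m\cap RA|\leq\frac43\vol(RA)$.
\end{observation}

\begin{proof}
The cube $[-\frac12,\frac12]^m$ lies in $\frac1{4n}RA$. So the union of the unit cubes centered at the points of $\Z^m\cap RA$ contains $(1-\frac1{4n})RA$ and is contained in $(1+\frac1{4n})RA$. Finally, $(1-\frac1{4n})^n\geq\frac34$ and $e^{1/4}\leq\frac43$.
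\end{proof}

Let $W_j=\vol(RK_j)$, so that $W_0=M$. We choose densities $\sigma_0=1$ and $\sigma_j=2^{-\ell_j}\sigma_{j-1}^2$, with integers $\ell_j\geq0$, such that
\begin{equation}\label{eq:density}
M\leq\sigma_jW_j\leq4M\quad\text{for }j<h,\qquad\qquad 2^{-14}\leq\sigma_hW_h\leq2^{-12}.
\end{equation}
This is possible with $\ell_j=O(\log n)$, because Observation~\ref{obs:basic} gives $4M\leq M^2/n^2\leq\sigma_{j-1}^2W_j\leq16M^2$. To find $\ell_j$ it suffices to know $W_j$ within a factor of $1.1$. This takes polynomial time, since by Dirichlet's integral $W_j/W_{j-1}^2$ equals $\pi/4$ for $j=1$ and $1/\binom{w_j}{w_j/2}$ for $j\geq2$.

\begin{definition}
A \emph{random codebook} is defined as follows. For each block $v$ of level $j\geq1$, independently choose a function $H_v:(\Z/Q\Z)^v\to\{0,1\}^{\ell_j}$ from a $t$-wise independent family with uniform values. If $v$ has level $0$, let $\CC_v=\Z$. If $v$ has halves $v'$ and $v''$, let
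\[
\CC_v=\{y\in\CC_{v'}\times\CC_{v''}: H_v(y\bmod Q)=0\}.
\]
We write $\CC$ for the set at the root. A \emph{seed} specifies $T$ independent random codebooks $\CC^1,\ldots,\CC^T$.
\end{definition}

We use the standard family of polynomials of degree less than $t$ over the field with $Q^n$ elements, with the output truncated to $\ell_j$ bits. A seed then has $\poly(n)$ bits, and each $H_v$ is evaluated in time $\poly(n)$.

A fixed integer vector lies in $\CC_v$ with probability $\sigma_{\lev(v)}$. These events are correlated, because two vectors may agree on some blocks. The next lemma shows that the total effect of the correlation is small.

\begin{lemma}\label{lem:conditional}
Let $u$ be a block of level $J$, let $x\in\Z^u$, and let $0\leq a\leq3n$. Put $Y=\Z^u\cap(x+RA_{J,a})$ and $\mu=\sigma_J\vol(RA_{J,a})$. For every $F\subseteq Y$ with $|F|<t$,
\[
\E\bigl[\,|(Y\setminus F)\cap\CC_u|\ \big|\ F\subseteq\CC_u\bigr]\leq\tfrac32\,\mu .
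\]
\end{lemma}

\begin{proof}
Write $A=A_{J,a}$. Every coordinate of a point of $RA$ has absolute value at most $R(1+3\sqrt n)\leq n^{15}<Q/2$. So two points of $Y$ that differ on a block also differ on it modulo $Q$.

Let $y\in Y\setminus F$. Call a block $v\subseteq u$ \emph{old} if $y_v=y'_v$ for some $y'\in F$. Every sub-block of an old block is old, and $u$ is not old. Let $I(y)$ be the family of maximal old blocks. They are pairwise disjoint and have level less than $J$.

Condition on $F\subseteq\CC_u$. At an old block, $y$ passes the hash test with certainty. At any other block $v$ of level $j\geq1$, we have conditioned on fewer than $t$ values of $H_v$, none of them at $y_v\bmod Q$. So $y$ passes with probability $2^{-\ell_j}$, independently for different blocks. Hence
\[
\Pr[y\in\CC_u\mid F\subseteq\CC_u]=\sigma_J\Big/\prod_{v\in I(y)}\sigma_{\lev(v)} .
\]

Now fix a family $I$, possibly empty, and count the $y$ with $I(y)=I$. There are at most $t^{|I|}$ choices for the restrictions of $y$ to the blocks of $I$. Once these are chosen, setting those coordinates of $y-x$ to zero is an injection into the integer points of $RA^I$. By Observation~\ref{obs:grid} and Lemma~\ref{lem:section}, the number of such $y$ is at most
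\[
t^{|I|}\cdot\tfrac43\vol(RA^I)\leq\tfrac43\,(tn^5)^{|I|}\vol(RA)\Big/\prod_{v\in I}W_{\lev(v)} .
\]
By~\eqref{eq:density}, they contribute at most $\frac43\mu\,(tn^5/M)^{|I|}$ to the expectation. Summing over all subsets $I$ of the fewer than $2n$ blocks gives at most
\[
\tfrac43\mu\,(1+tn^5/M)^{2n}\leq\tfrac43\mu\,e^{20/n^6}\leq\tfrac32\mu .\qedhere
\]
\end{proof}

\begin{definition}
A seed is \emph{good} if it has the following two properties.
\begin{enumerate}
\item[(G1)] For every $x\in\Z^n$ there are $\tau\in[T]$ and $y\in x+RK_h$ such that $\CC^\tau\cap(x+RA_{h,4})=\{y\}$.
\item[(G2)] For every block $u$, every $x\in\Z^u$, and every integer $0\leq a\leq3n$,
\[
\sum_{\tau=1}^T\bigl|\CC_u^\tau\cap(x+RA_{\lev(u),a})\bigr|\leq
\begin{cases}
48\,t\,e^{\sqrt e\,a}&\text{if }\lev(u)=h,\\
24\,TM\,e^{\sqrt e\,a}&\text{if }\lev(u)<h.
\end{cases}
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
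A random seed is good with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
We show that each single requirement fails with probability at most $2^{-t}$.

For (G1), fix $x$ and consider one codebook. Take $a=4$ and $J=h$ in Lemma~\ref{lem:conditional}. By Lemma~\ref{lem:growth} and~\eqref{eq:density}, $\mu\leq2^{-12}e^{4\sqrt e}<\frac15$. For an integer point $y\in x+RK_h$, the lemma with $F=\{y\}$ and Markov's inequality give
\[
\Pr[\CC\cap Y=\{y\}]\geq\sigma_h\bigl(1-\tfrac32\mu\bigr)\geq\tfrac23\sigma_h .
\]
These events are disjoint, and there are at least $\frac34W_h$ of them. So one codebook succeeds with probability at least $\frac12\sigma_hW_h\geq2^{-15}$. All $T$ codebooks fail with probability at most $e^{-t}$.

For (G2), fix $u,x,a$, and let $Y$ and $\mu$ be as in Lemma~\ref{lem:conditional}. Call a pair $(\tau,y)\in[T]\times Y$ \emph{present} if $y\in\CC_u^\tau$, and let $X$ be the number of present pairs. Condition on the presence of any given set of fewer than $t$ pairs. The codebooks are independent, so Lemma~\ref{lem:conditional} applies to each of them. Thus the conditional expectation of $X$ is at most $t+\frac32T\mu$. This is at most $3T\mu$, because $\mu\geq2^{-14}$. Now $\E X^t$ is the sum, over all sequences of $t$ pairs, of the probability that all of them are present. Summing over the last pair, then the one before it, and so on, we obtain
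\[
\E X^t\leq(3T\mu)^t,\qquad\text{and hence}\qquad\Pr[X>6T\mu]\leq2^{-t}.
\]
By Lemma~\ref{lem:growth} and~\eqref{eq:density}, $6T\mu$ is at most the bound in (G2).

The codebooks are periodic, so each requirement depends only on $x\bmod Q$. There are therefore at most $(1+2n(3n+1))\,Q^n\leq7n^2\cdot 2^{16nh}$ requirements. The probability that one of them fails is at most $7n^2\cdot2^{-4nh}\leq2^{-n}$.
\end{proof}

\subsection{A Procedure for Listing Nearby Codewords}

\begin{lemma}\label{lem:decode}
Fix a good seed. There is a deterministic procedure $\List(\tau,x,a)$ which, given $\tau\in[T]$, $x\in\Z^n$, and an integer $0\leq a\leq3n-1$, returns a set $L$ with
\[
\CC^\tau\cap(x+RA_{h,a})\subseteq L\subseteq\CC^\tau\cap(x+RA_{h,a+1}).
\]
For $a=0$ it returns exactly $\CC^\tau\cap(x+RK_h)$. Its running time is $e^{2\sqrt e\,a}$ times a polynomial in $n$ and the bit length of $x$.
\end{lemma}

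\begin{proof}
We need a \emph{proximity test} for integer vectors $z\in[-n^{15},n^{15}]^{2^j}$ that accepts when $z\in RA_{j,a}$ and rejects when $z\notin RA_{j,a+1}$.

For $a=0$ we test exactly whether $N_j(z)\leq R$. For $j\geq 1$, the number $N_j(z)^{p_j}$ is an integer of $O(n\log n)$ bits. It is computed from the coordinates by additions and squarings, since $p_1=2$ and $p_{i+1}/p_i\in\{1,2\}$.

For $a\geq1$ it suffices to estimate the distance from $z/R$ to $K_j$ within $1/(4n)$. We have an exact membership test for rational points of $K_j$, and $B\subseteq K_j\subseteq\sqrt nB$. Over such a body, the ellipsoid method minimizes an efficiently computable convex function to additive error $\epsilon$ in deterministic time polynomial in $n$ and $\log(1/\epsilon)$~\cite[Section 4.3]{GLS88}.

The procedure builds a list $L_v$ for each block $v$, from the leaves up. At a leaf, $L_v$ consists of the integers $y$ with $|y-x_v|\leq n^{15}$ for which $y-x_v$ passes the test. At a block with halves $v'$ and $v''$, it consists of those $y\in L_{v'}\times L_{v''}$ for which $H^\tau_v(y\bmod Q)=0$ and $y-x_v$ passes the test. By Observation~\ref{obs:basic}(2) and induction, for a block $v$ of level $j$,
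\[
\CC_v^\tau\cap(x_v+RA_{j,a})\subseteq L_v\subseteq\CC_v^\tau\cap(x_v+RA_{j,a+1}),
\]
and the first inclusion is an equality when $a=0$. We return the list at the root. By (G2), every list has at most $24\,TM\,e^{\sqrt e(a+1)}$ elements. The number of candidates examined at an internal node is at most the square of this.
\end{proof}

\section{Rounding in Euclidean Space}

We now prove the main results. Running times are also allowed to depend polynomially on the bit length of the input. The algorithms use a real input $x$ only by rounding each coordinate of a fixed multiple of $x$ to an integer, so the functions they compute are defined on all of $\R^d$.

\subsection{Rounding Algorithms}

Let $d\geq2$, and let $n$ be the power of two with $d<n\leq2d$. Regard $\R^d$ as a subspace of $\R^n$ by padding with zeros, and let $P$ be the orthogonal projection onto it. Fix an integer $\lambda$ with $1.01R\rho\leq\lambda\leq1.1R\rho$. For $x\in\R^d$, let $\tilde x\in\Z^n$ be obtained by rounding each coordinate of $\lambda x$ to the nearest integer, with ties broken upward. We will use two facts. First,
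\begin{equation}\label{eq:snap}
\norm{\tilde x-\tilde x'}\leq\lambda\norm{x-x'}+\sqrt n\leq\frac{R\rho}{n}\Bigl(1.1\,n\norm{x-x'}+\frac14\Bigr).
\end{equation}
Second, since $K_h\subseteq\rho B$, every $y\in\tilde x+RK_h$ satisfies
\begin{equation}\label{eq:accuracy}
\norm{Py/\lambda-x}\leq(R\rho+\sqrt n/2)/\lambda\leq1 .
\end{equation}

\begin{theorem}\label{thm:list}
There is an absolute constant $C$ such that the following holds for every $d\geq2$. For all but a $2^{-d}$ fraction of the seeds, which have $\poly(d)$ bits, the function $f:\R^d\to\R^d$ of Algorithm~\ref{alg:round} has these properties for all $x\in\R^d$ and all $r\in[0,2]$:
\begin{enumerate}
\item $\norm{f(x)-x}\leq1$, and $f(x)$ is computed in time $\poly(d)$.
\item $f$ takes at most $C\,d\log d\cdot e^{4rd}$ values on $B_r(x)$.
\item A list of at most that many points that contains $f(B_r(x))$ can be computed in time $\poly(d)\cdot e^{8rd}$.
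\end{enumerate}
\end{theorem}

\begin{algorithm}[h]
\caption{The rounding function of Theorem~\ref{thm:list}}
\label{alg:round}
\begin{algorithmic}
\STATE {\bfseries Input:} a point $x\in\R^d$ and a seed specifying $\CC^1,\ldots,\CC^T$
\STATE Compute the grid point $\tilde x$.
\FOR{$\tau=1,\ldots,T$}
\STATE $L\leftarrow\List(\tau,\tilde x,0)$
\IF{$L\neq\emptyset$}
\STATE {\bfseries return} $Py/\lambda$, where $y$ is the lexicographically first element of $L$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
By Lemma~\ref{lem:good} we may assume that the seed is good. By (G1), some list $L$ is nonempty. Property (1) follows from~\eqref{eq:accuracy} and Lemma~\ref{lem:decode}.

Fix $x$ and $r$, and let $a=\lceil1.1\,rn\rceil+1$. Then $a\leq2.2n+2\leq3n-1$, since $n\geq4$. Let $x'\in B_r(x)$, and suppose that on input $x'$ the algorithm selects $y\in\CC^\tau$. By~\eqref{eq:snap},
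\[
y\in\tilde x'+RK_h\subseteq\tilde x+RA_{h,a}.
\]
So $y\in\List(\tau,\tilde x,a)$. It follows that $f(B_r(x))$ is contained in
\[
\{Py/\lambda:\ y\in\List(\tau,\tilde x,a)\text{ for some }\tau\in[T]\}.
\]
We have $a+1\leq2.2\,rd+3$ and $2.2\sqrt e<4$. By (G2), this set has at most
\[
48\,t\,e^{\sqrt e(a+1)}\leq48\,e^{3\sqrt e}\,t\cdot e^{4rd}
\]
elements, where $t=O(d\log d)$. By Lemma~\ref{lem:decode}, it is computed in time $\poly(d)\cdot e^{8rd}$. This proves properties (2) and (3).
\end{proof}

The index of a codebook can also serve as a certificate that determines the rounded value. In~\cite{DPVV23} the certificate is drawn at random. Here it is selected by the party that holds $x$, and it never fails.

\begin{theorem}\label{thm:cert}
Let $d\geq2$. For every good seed there are functions $f^*:\R^d\to\R^d$, $\tau:\R^d\to[T]$, and $g:[T]\times\R^d\to\R^d$, with $T=O(d\log d)$ and all computable in time $\poly(d)$, such that for every $x\in\R^d$,
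\[
\norm{f^*(x)-x}\leq1\qquad\text{and}\qquad g(\tau(x),x')=f^*(x)\ \text{ for all }x'\in B_{1/(4d)}(x).
\]
\end{theorem}

\begin{proof}
Let $\tau(x)$ be the first $\tau$ for which $\List(\tau,\tilde x,3)$ consists of a single point $y$, and this point lies in $\tilde x+RK_h$. The index provided by (G1) qualifies, so $\tau(x)$ exists. Let $f^*(x)=Py/\lambda$. The accuracy follows from~\eqref{eq:accuracy}. By Lemma~\ref{lem:decode}, $y$ is the only point of $\CC^{\tau(x)}$ in $\tilde x+RA_{h,3}$.

Define $g(\tau,x')=Py'/\lambda$ if $\List(\tau,\tilde x',1)$ is a single point $y'$, and $g(\tau,x')=0$ otherwise. If $\norm{x-x'}\leq1/(4d)\leq1/(2n)$, then $\norm{\tilde x-\tilde x'}\leq R\rho/n$ by~\eqref{eq:snap}. Hence $y\in\tilde x'+RA_{h,1}$ and $\tilde x'+RA_{h,2}\subseteq\tilde x+RA_{h,3}$. So $\List(\tau(x),\tilde x',1)=\{y\}$.
\end{proof}

\subsection{Impossibility Results}

The optimality of these algorithms follows from two known results. The first is a form of the Sperner/KKM lemma~\cite[Section 3.4]{DPVV23}: if the members of a partition of $[0,1]^d$ have $\ell_\infty$ diameter less than $1$, then there is a point all of whose neighborhoods meet at least $d+1$ members. The second is~\cite[Corollary 1.6]{VDPRV23}: if the members of a partition of $\R^d$ have diameter at most $D$ in some norm, then some open ball of radius $r$ in that norm meets at least $(1+2r/D)^d$ members.

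\begin{observation}\label{obs:lower}
Let $f:\R^d\to\R^d$ satisfy $\norm{f(x)-x}\leq1$ for all $x$, and let $r>0$. Then $f$ takes at least $\max\{d+1,(1+r)^d\}$ values on some ball of radius $r$.
\end{observation}

\begin{proof}
The fibers of $f$ have diameter at most $2$. Apply the first result to a rescaled cube of side $3$, and the second with $D=2$.
\end{proof}

For $r\leq2$ we have $(1+r)^d\geq e^{rd/2}$. So the logarithm of the optimal list size is $\Theta(\log d+rd)$, and Theorem~\ref{thm:list} attains it. In Theorem~\ref{thm:cert}, the values of $f^*$ on $B_{1/(4d)}(x')$ are among $g(1,x'),\ldots,g(T,x')$. Hence any scheme of that kind has $T\geq d+1$, and our certificate length is optimal up to an additive $\log\log d+O(1)$.

We also record why the exponent $2/3$ of the earlier efficient constructions cannot be improved with box-shaped members. The proof is the usual volume argument.

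\begin{observation}
Consider a partition of $\R^d$ into rectangular boxes, in any orientations, each of positive volume and diameter at most $2$. Let $0<r\leq2$ and $j=\lfloor\frac d2(r/2)^{2/3}\rfloor$. Then some ball of radius $r$ meets at least $2^j$ members.
\end{observation}

\begin{proof}
Assume $j\geq1$. A member $X$ has at least $d/2$ sides of length at most $\sqrt{8/d}$. Choose $j$ of these sides, and replace each by the two adjacent open intervals of length $r/\sqrt j$. The resulting set lies in the open $r$-neighborhood of $X$ and has volume at least $(r\sqrt{d/(2j)})^j\vol(X)$. There are at least $(d/(2j))^j$ choices, and they give disjoint sets. So the neighborhood has volume at least $(r(d/(2j))^{3/2})^j\vol(X)\geq2^j\vol(X)$.

The members that meet $[0,s]^d$ have total volume at least $s^d$, and their neighborhoods lie in $[-4,s+4]^d$. So some point lies in at least $2^j(s/(s+8))^d$ neighborhoods. For large $s$ this exceeds $2^j-1$.
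\end{proof}

\section{Consistent Hashing and Replicability}

\subsection{Consistent Hashing}

\begin{definition}[\cite{CFJKVY}]
A function $\varphi$ on $\R^d$ is a \emph{$(\Gamma,\Lambda)$-consistent hash with diameter bound $D$} if every fiber of $\varphi$ has diameter at most $D$, and $|\varphi(S)|\leq\Lambda$ for every $S\subseteq\R^d$ of diameter at most $D/\Gamma$.
\end{definition}

\begin{theorem}\label{thm:hash}
Given $d\geq2$ and $D>0$, one can sample in time $\poly(d)$ the description of a function $\varphi$ such that the following holds with probability at least $1-2^{-d}$. The function is evaluated at every point in time $\poly(d)$, and for every $\Gamma\geq1$ it is a $(\Gamma,\ C\,d\log d\cdot e^{8d/\Gamma})$-consistent hash with diameter bound $D$.
\end{theorem}

\begin{proof}
Let $\varphi(x)=f(2x/D)$, with $f$ from Theorem~\ref{thm:list}. The fibers of $f$ have diameter at most $2$, so those of $\varphi$ have diameter at most $D$. If $S$ has diameter at most $D/\Gamma$, then $(2/D)S$ lies in a ball of radius $r=2/\Gamma\leq2$.
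\end{proof}

Taking $\Gamma=d$ gives $\Lambda=O(d\log d)$, and taking $\Gamma=d/\log d$ gives $\Lambda=\poly(d)$. In both cases, property (3) of Theorem~\ref{thm:list} produces in polynomial time a list that includes every bucket within distance $D/\Gamma$ of a given point.

\subsection{List Replicable Estimation}

Following~\cite{DPVV23}, an estimation algorithm is \emph{$k$-list replicable} with error $\varepsilon$ and confidence $1-\delta$ if, for each instance, there is a set of at most $k$ points, all within $\varepsilon$ of the true value, that contains the output with probability at least $1-\delta$. Here we measure the error in the Euclidean norm. Let $k_0=C\,d\log d$, and fix a good seed once and for all.

\begin{theorem}\label{thm:replicable}
Suppose that an algorithm outputs, with probability at least $1-\delta$, a point within distance $\varepsilon_0$ of an unknown $\theta\in\R^d$. For every $k>k_0$, a deterministic $\poly(d)$-time postprocessing of its output makes it $k$-list replicable with confidence $1-\delta$ and error at most
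\[
\varepsilon_0\Bigl(\frac32+\frac{4d}{\ln(k/k_0)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $r=\min\{2,\ln(k/k_0)/(4d)\}$ and $s=\varepsilon_0/r$. Replace the output $\hat\theta$ by $s\,f(\hat\theta/s)$. If $\norm{\hat\theta-\theta}\leq\varepsilon_0$, the new output lies in $s\,f(B_r(\theta/s))$. This set has at most $k_0e^{4rd}\leq k$ points, and all of them are within $\varepsilon_0+s$ of $\theta$.
\end{proof}

By~\cite[Theorem 1.10]{VDPRV23}, for $\delta\leq\frac12$ any deterministic postprocessing that works for all estimation algorithms has error at least $\varepsilon_0d/(4\ln(2k))$. So Theorem~\ref{thm:replicable} is optimal up to a constant factor for $k_0^2\leq k\leq 2^d$.

\section{Conclusions}

We showed that the optimal trade-off between accuracy and list size for rounding in Euclidean space is attainable in polynomial time. This gives time-efficient consistent hashing with optimal parameters, and an efficient generic method for making Euclidean estimation algorithms list replicable. Several questions remain. Can a good seed be constructed in deterministic polynomial time? Can the evaluation time be made nearly linear in $d$? At radius $\Theta(1/d)$, our lists have size $O(d\log d)$ while the Sperner/KKM bound is $d+1$. Which is the truth? Finally, the proof of Lemma~\ref{lem:growth} controls only the second moment of the gradient, and it would be interesting to obtain the same trade-off for the $\ell_1$ norm.

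\end{document}
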